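# Optimal Accuracy and Confidence for Distribution Free Learning from Strongly Mixing Markov Chains

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines the best confidence with which a regression function can be learned from a stationary, strongly mixing Markov chain with bounded outputs. Suppose that $\alpha(k)\le\bar\alpha e^{-\gamma k^\beta}$, and that the regressor $f_\rho$ lies in a nondegenerate prior whose entropy in $C(X)$ is $O(\varepsilon^{-1/r})$. For $\eta$ between a multiple of $m^{-r/(2r+1)}$ and a constant, the minimax probability of an error of size $\eta$ from $m$ observations is, up to constants in the exponent and in front,**

$$\exp\left(-\min\left\{m^\beta,\ \frac{m\eta^2}{\ln^{1/\beta}(e/\eta)}\right\}\right).$$

**One estimator, which uses the prior and the mixing bound, attains this for all such $\eta$. For $\beta<1$, least squares does not attain it over any hypothesis set. The result follows from bounds valid for every mixing rate. They show that, apart from a multiple of $\ln(1/\delta)$, confidence $1-\delta$ costs only an additive number of observations that does not depend on the accuracy. No spectral gap, reversibility, irreducibility or absolute regularity is assumed.**

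## I. Introduction

A guarantee for a learning algorithm has two parts: an accuracy, and the probability with which that accuracy is reached. For independent and identically distributed (IID) observations, the relation between the two is well understood [6], [9]. For dependent observations, the usual approach keeps the least squares estimator and substitutes a Bernstein inequality for mixing sequences. The IID bounds then reappear with a smaller, effective sample size. Kurdila and Xu [12] did this for exponentially mixing Markov chains, as a step towards a general theory of approximation rates under dependence.

That approach gives only upper bounds. It does not show which losses come from the data, which from the estimator, and which from the proof. This paper separates the three by proving upper and lower bounds over all estimators.

### A. Learning Theory: Accuracy and Confidence

Let $X\subset\mathbb R^d$ be compact and let $Z=X\times[-1,1]$. We observe the first $m$ terms $\mathbf z$ of a stationary process $z_t=(x_t,y_t)$ with marginal law $\rho$. Write $\rho_X$ for the law of $x_t$ and $\|\cdot\|$ for the norm of $L^2(\rho_X)$. The regressor $f_\rho(x)=\mathrm E(y_t\mid x_t=x)$ and the risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ are related by

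$$\mathcal E(f)-\mathcal E(g)=\|f-f_\rho\|^2-\|g-f_\rho\|^2. \tag{1}$$

A *prior* is a compact set $\Theta\subset C(X)$ of functions bounded by $1/2$. An *estimator* is a measurable map $\mathbf z\mapsto f_{\mathbf z}$. Following [9], the *accuracy confidence function* of a class $\mathcal M$ of processes is

$$\mathrm{AC}_m(\eta):=\inf_{f_{\mathbf z}}\ \sup_{\mathcal M}\ \mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}.$$

The sample complexity $N(\eta,\delta)$ is the least $m$ with $\mathrm{AC}_m(\eta)\le\delta$.

### B. The Approximation Theoretic Results for IID Measurements

Let $\mathscr N(\Theta,\varepsilon)$ be the least number of closed $\varepsilon$-balls of $C(X)$, centered in $\Theta$, that cover $\Theta$. We say that $\Theta$ has *order* $r>0$ if

$$\ln\mathscr N(\Theta,\varepsilon)\le C_\Theta\,\varepsilon^{-1/r},\qquad 0<\varepsilon\le1. \tag{2}$$

By Carl's inequality [5], this holds when the Kolmogorov widths satisfy $d_n(\Theta,C(X))\le Cn^{-r}$ for all $n$.

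A Hölder ball of smoothness $s$ on $[0,1]^d$ has order $r=s/d$. For such a ball and IID data, $\mathrm{AC}_m(\eta)$ is bounded away from zero when $\eta$ is below a multiple of $m^{-r/(2r+1)}$. Above a larger multiple, and up to a constant accuracy, its exponent has order $m\eta^2$ [9].

### C. Learning with Dependent Measurement Processes

Suppose that the strong mixing coefficients, defined in Section II, satisfy

$$\alpha(k)\le\bar\alpha e^{-\gamma k^\beta},\qquad k\ge1, \tag{3}$$

with $\bar\alpha,\gamma,\beta>0$. The inequality of Modha and Masry [18] has effective sample size $a\asymp m^{\beta/(\beta+1)}$ and leads to the following result.

**Theorem 1 (Theorem 3 of [12]):** For a Markov chain satisfying (3), and a prior with widths $O(n^{-r})$, least squares over a ball in a suitable subspace satisfies

$$\mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le Ce^{-ca\eta^2}\quad\text{for }\eta\ge C(\ln a/a)^{r/(2r+1)}.$$

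Sharper inequalities for sums are now known. Merlevède, Peligrad and Rio lose only logarithms of $m$ when $\beta=1$ [16], and obtain stretched exponential tails when $\beta<1$ [17]. Adamczak [1] treats regenerative chains, with constants that depend on the regeneration scheme. Learning rates derived from inequalities of this kind are given in [11]. Under absolute regularity or maximal correlation conditions, [7] and [22] identify cases in which least squares keeps its IID rate. Lovas and Tukora [14] apply medians of means to kernel estimates for strongly mixing data. To our knowledge, none of this work determines $\mathrm{AC}_m$.

### D. Results in this Paper

A *mixing rate* is a nonincreasing sequence $\omega(k)\in(0,1]$ with $\omega(0)=1$ and $\omega(k)\to0$. From now on, $\mathcal M$ is the class of stationary Markov chains on $Z$ with $f_\rho\in\Theta$ and $\alpha(k)\le\omega(k)$ for $k\ge1$. For $s>0$ and $0<\delta\le1/e$, define

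$$\tau(s):=\min\{k\ge1:\omega(k)\le s\},\qquad B(\delta):=\ln(1/\delta)\sup_{1\le u\le\ln(1/\delta)}\frac{\tau(e^{-u})}{u}.$$

Both functions are nonincreasing, and $B(\delta)\ge\max\{\ln(1/\delta),\tau(\delta)\}$.

The lower bounds require $\Theta$ to be *nondegenerate*. This means that there are $f_0,f_1\in\Theta$ and $\xi_0,\xi_1\in X$ with

$$f_0(\xi_0)=f_1(\xi_0),\qquad \Delta:=f_1(\xi_1)-f_0(\xi_1)>0. \tag{4}$$

Every convex prior not contained in a line is nondegenerate, since a two-dimensional space of functions has a nonzero element vanishing at any given point.

**Theorem 2:** Let $\Theta$ be any prior and $\omega$ any mixing rate.

(a) Let $0<\eta_*\le1$ and $m\ge N_0(\eta_*)$, where the finite number $N_0(\eta_*)$ is defined in (10) and depends only on $\eta_*,\Theta,\omega$. There is an estimator such that every chain in $\mathcal M$ satisfies

$$\mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le\delta+3\exp\left(-\frac{c\,m\eta^2}{\tau(c\eta^2)}\right)$$

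for all $\eta\in[\eta_*,1]$ and all $\delta\in(0,1]$ with $m\ge CB(c\delta)$. The constants $c,C$ are absolute.

(b) Suppose that (4) holds and $0<\eta\le\Delta/4$. With $C'=8/\Delta^2$,

$$\mathrm{AC}_m(\eta)\ge\frac14\exp\left(-\frac{C'm\eta^2}{\tau(C'\eta^2)}\right).$$

Moreover, $\mathrm{AC}_m(\eta)>\delta$ whenever $\delta\le1/16$ and $m<B(5\delta)/8$.

Thus, for nondegenerate priors, the number of observations spent on confidence is

$$\frac{\tau(\eta^2)}{\eta^2}\ln\frac1\delta+B(\delta),$$

up to constant factors in front of and inside $\tau$ and $B$. The size of the prior enters only through the additive term $N_0$, which does not involve $\delta$. Under (3), the bounds take the following form.

**Theorem 3:** Let $\Theta$ satisfy (2), let $\omega(k)=\min\{1,\bar\alpha e^{-\gamma k^\beta}\}$ for $k\ge1$, and put

$$\Phi_m(\eta):=\min\left\{m^\beta,\ \frac{m\eta^2}{\ln^{1/\beta}(e/\eta)}\right\}.$$

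For each $m$ there is an estimator such that every chain in $\mathcal M$ satisfies

$$\mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le Ce^{-c\Phi_m(\eta)}\quad\text{for }Cm^{-r/(2r+1)}\le\eta\le1. \tag{5}$$

In particular, $\mathrm E\|f_\rho-f_{\mathbf z}\|\le Cm^{-r/(2r+1)}$. If (4) holds, then

$$\mathrm{AC}_m(\eta)\ge\tfrac14e^{-C\Phi_m(\eta)}\quad\text{for }0<\eta\le\Delta/4. \tag{6}$$

The constants depend only on $\bar\alpha,\gamma,\beta,r,C_\Theta$, and in (6) also on $\Delta$.

No effective sample size describes this answer. The accuracy threshold is the IID one, the logarithmic loss involves $\eta$ rather than $m$, and for $\beta<1$ the exponent stops growing at $m^\beta$. In the geometric case $\beta=1$, the exponent at fixed accuracy is linear in $m$.

**Corollary 1:** Let $\Theta$ be a Hölder ball of order $r$ centered at zero, let $\eta$ and $\delta$ be sufficiently small, and put $L=\ln(1/\delta)$. For the mixing rate of Theorem 3,

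$$N(\eta,\delta)\asymp\eta^{-2-1/r}+\eta^{-2}\ln^{1/\beta}(1/\eta)\,L+L^{1/\beta}.$$

If instead $\omega(k)\asymp k^{-\theta}$ with $\theta>1$ and $\theta\ne2r$, then

$$N(\eta,\delta)\asymp\eta^{-2-1/r}+\eta^{-2-2/\theta}L+\delta^{-1/\theta}.$$

The next result shows that these bounds cannot, in general, be reached by a better analysis of least squares.

**Theorem 4:** Suppose that (4) holds, $\eta\le\Delta/10$ and $m\eta^2\ge1$. Let $f_{\mathbf z}$ minimize the empirical quadratic risk over any nonrandom set $\mathscr H$, which may depend on $m$ and $\eta$. Then some chain in $\mathcal M$ satisfies

$$\mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\ge c\min\left\{1,\ \eta^{-2}\omega\big(\lceil32m\eta^2/\Delta^2\rceil\big)\right\},$$

where $c>0$ depends only on $\Delta$.

For the rate in Theorem 3, least squares therefore has exponent $O((m\eta^2)^\beta)$. If $\beta<1$ and $\eta=m^{-b}$ with $0<b<r/(2r+1)$, this is smaller than $\Phi_m(\eta)$ by a power of $m$. For polynomial mixing and small $\delta$, least squares needs at least a constant times $\eta^{-2-2/\theta}\delta^{-1/\theta}$ observations. It pays the product of two costs that the optimal estimator adds.

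Our estimator combines medians of means [19], pairwise comparisons [13], [15], chaining of robust estimates [3], and intersection of confidence sets [10]. It uses $\Theta$ and $\omega$ and searches a net, so we make no claim of computational efficiency. We also do not decide whether least squares attains (5) when $\beta\ge1$. The main new tool is Theorem 5 below.

## II. Measurement Process

For a stationary process $\{z_t\}_{t\in\mathbb Z}$, let $\mathscr F_i^j=\sigma(z_t:i\le t\le j)$ and

$$\alpha(k):=\sup\{|\mathrm{Prob}(E\cap E')-\mathrm{Prob}(E)\mathrm{Prob}(E')|:E\in\mathscr F_{-\infty}^0,\ E'\in\mathscr F_k^\infty\}.$$

Bounded variables $U,V$, measurable with respect to these two fields, satisfy Ibragimov's inequality [21]:

$$|\mathrm{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty. \tag{7}$$

A strongly mixing Markov chain need not be absolutely regular or have a spectral gap [4]. The usual blocking argument pays an error $\alpha(n)$, where $n$ is the block length, for each function examined. The following theorem pays for dependence once, through a single event that serves for all functions and all admissible block lengths.

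Given $K\ge1$, put $n=\lfloor m/(2K)\rfloor$. The *blocks* are the integer intervals $I_i=((2i-2)n,(2i-1)n]$ for $1\le i\le K$.

**Theorem 5:** There are absolute constants $p_0,c_0\in(0,1/e)$ and $C_0$ with the following property. Let $\{z_t\}$ be a stationary Markov chain on a standard Borel space with $\alpha\le\omega$. Let $0<\delta\le1$ and $m\ge C_0B(c_0\delta)$. Then there is an event $\Omega$ of probability at least $1-\delta$ such that

$$\mathrm{Prob}\big(\Omega\cap\{\text{at least }K/2\text{ of }E_1,\dots,E_K\text{ occur}\}\big)\le e^{-K} \tag{8}$$

for every $K$ with $n\ge2\tau(c_0)$ and all events $E_i\in\sigma(z_t:t\in I_i)$ of probability at most $p_0$.

## III. Proofs

Let $P$ be the transition operator on $L^2(\rho)$ and let $\Pi f=\int f\,d\rho$. Indicators also denote multiplication operators, and $\|\cdot\|_{\rm op}$ is the operator norm.

We first obtain a spectral estimate outside a small set. Grothendieck's theorem has been used in mixing theory for covariance bounds in Hilbert space [8]. Here we use its factorization form.

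**Lemma 1:** If $\alpha(k)\le s^2$ with $s>0$, there is a set $A$ with $\rho(A)\le2s$ whose complement $G$ satisfies $\|1_G(P^k-\Pi)1_G\|_{\rm op}\le8s$.

*Proof:* Grothendieck's theorem [20] states that a real bilinear form of norm $M$ on $C(S)\times C(S)$, with $S$ compact, is bounded by $2M\|f\|_{L^2(\lambda)}\|g\|_{L^2(\lambda')}$ for some probability measures $\lambda,\lambda'$. The space $L^\infty(\rho)$ is of the form $C(S)$. By (7), the form $\mathrm{Cov}(f(z_0),g(z_k))$ on it has norm at most $4s^2$.

By the Yosida–Hewitt decomposition, each of $\lambda,\lambda'$ is the sum of a part with a density with respect to $\rho$ and a part carried by sets of arbitrarily small $\rho$-measure. Set $f$ and $g$ to zero on such sets and pass to the limit, using the $L^2$ continuity of the covariance. We obtain $u,v\ge0$, each of integral at most one, with

$$|\mathrm{Cov}(f(z_0),g(z_k))|\le8s^2\Big(\int f^2u\,d\rho\Big)^{1/2}\Big(\int g^2v\,d\rho\Big)^{1/2}.$$

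Take $A=\{\max(u,v)>1/s\}$. ■

The next lemma uses these sets at all lags at once. Multiplying operator norms along a path is familiar from expander walks [2]. A Vitali selection lets each state determine the lag at which this is done, and this avoids a logarithmic loss.

**Lemma 2:** Let $0<s\le1/144$, and suppose that $\alpha(k)\le s^{2k}$ for $1\le k\le N$. If $\rho(A)\le s$ and $x>0$, then

$$\mathrm{Prob}\{\#\{1\le t\le N:z_t\in A\}\ge x\}\le2^Ns^{x/10}.$$

*Proof:* For $k\le N$, let $A_k$ be the set from Lemma 1 at lag $k$ with parameter $s^k$, and enlarge $A_1$ by $A$. Let $T(z)$ be the largest $k\le N$ with $z\in A_k$, or zero if there is none. For $k\ge1$, the set $S_k=\{T=k\}$ has measure at most $3s^k$.

If $k+k'<g\le N$, then $S_k$ and $S_{k'}$ both avoid $A_g$. Hence

$$\|1_{S_k}P^g1_{S_{k'}}\|_{\rm op}\le3s^{(k+k')/2}+8s^g\le11s^{(k+k')/2}.$$

Call a family of pairs $(t_i,k_i)\in\{1,\dots,N\}^2$ *separated* if the intervals $[t_i-k_i,t_i+k_i]$ are disjoint. For such a family, the Markov property writes the probability below as a product of these operators, paired with the first and last indicators. Therefore

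$$\mathrm{Prob}\{z_{t_i}\in S_{k_i}\text{ for all }i\}\le\prod_i11s^{k_i}.$$

Suppose that the path visits $A$ at least $x$ times. Give each visit $t$ the interval of radius $T(z_t)\ge1$ centered at $t$. Select disjoint intervals greedily, in order of decreasing radius. Every visit lies within $2k_i$ of some selected center $t_i$, so $x\le\sum(4k_i+1)\le5\sum k_i$. Summing over separated families with $\sum k_i\ge x/5$ gives the bound

$$s^{x/10}\Big(1+11\sum_{k\ge1}s^{k/2}\Big)^N\le2^Ns^{x/10}.\qquad■$$

*Proof:* [Proof of Theorem 5] There are three steps. The first two bound the time spent in a small set. The third shows that paths which spend little time in the set of Lemma 1 satisfy (8).

Put $\kappa=1/128$ and fix $s\le1/144$ with $(16/\kappa)s^{\kappa/80}\le1/e$. Define the absolute constants

$$\Lambda=2\ln(1/s),\qquad l=\lceil2\Lambda\rceil,\qquad R=8l/\kappa.$$

Choose positive $s_1\le s/2$ and $p_0$ with $2\sqrt{p_0}+16s_1\le(2e)^{-4}$. Set $C_0=R$ and $c_0=\min\{e^{-\Lambda},2^{-R}/l,s_1^2\}$.

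Apply Lemma 1 at lag $q=\tau(c_0)$ with parameter $s_1$. It gives a set $A$ with $\rho(A)\le s$ and complement $G$. Define

$$\Omega:=\{\#\{1\le t\le m:z_t\in A\}\le\kappa m\}.$$

**Step (1):** Put $L'=\ln(1/(c_0\delta))$, $N=\lfloor L'/\Lambda\rfloor$ and $h=\lceil m/(RN)\rceil$. Then $N\ge L'/(2\Lambda)$. Since $m\ge RB(c_0\delta)\ge RN$,

$$m\le RhN\le2m,\qquad hN\ge B(c_0\delta).$$

Taking $u=\Lambda k$ in the definition of $B$ shows that $hk\ge\tau(s^{2k})$ for $1\le k\le N$. So Lemma 2 applies to the chain observed every $h$ steps.

Call an interval of $hN$ times *heavy* if more than a fraction $\kappa/4$ of them are visits to $A$. The interval is a union of $h$ progressions of step $h$ and length $N$. If it is heavy, more than a fraction $\kappa/8$ of these progressions contain at least $\kappa N/8$ visits. By Markov's inequality and Lemma 2, this has probability at most

$$(8/\kappa)\,2^Ns^{\kappa N/80}\le e^{-N}.$$

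**Step (2):** Cover $[1,m]$ by $R$ consecutive intervals of length $hN$. Outside $\Omega$, more than a fraction $\kappa/2$ of the covered times are visits to $A$. Then more than $\kappa R/4=2l$ intervals are heavy, and $l$ of these are pairwise nonadjacent.

By the definition of $\alpha$, any $l$ given nonadjacent intervals are all heavy with probability at most

$$e^{-Nl}+(l-1)\omega(hN)\le lc_0\delta.$$

Here we used $Nl\ge L'$ and $hN\ge\tau(c_0\delta)$. There are at most $2^R$ choices of intervals, so $\mathrm{Prob}(\Omega^c)\le\delta$.

**Step (3):** Let $I_i'$ be the gap of $n$ times that follows $I_i$. It contains $n-q\ge n/2$ pairs $(t,t+q)$. Let $W_i$ be the average of $1_G(z_t)1_G(z_{t+q})$ over these pairs. If $I_i'$ contains at most $n/8$ visits to $A$, then $W_i\ge1/2$.

Since $m\le4Kn$, on $\Omega$ at most $8\kappa m/n\le K/4$ gaps contain more visits than this. On the event in (8), there is therefore a set $S$ of at least $K/4$ indices with $\prod_{i\in S}2W_i1_{E_i}\ge1$.

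Fix $S$ and one pair $(t_i,t_i+q)$ in each of its gaps. Define

$$T_if(z):=\mathrm E\big(1_{E_i}f(z_{t_i})\mid z_{\min I_i}=z\big).$$

This operator is a contraction on $L^2(\rho)$. The function $T_i1_G$ takes values in $[0,1]$ and has mean at most $p_0$. Writing $P^q=\Pi+(P^q-\Pi)$, we obtain

$$\|T_i1_GP^q1_G\|_{\rm op}\le\sqrt{p_0}+8s_1.$$

By the Markov property, $\mathrm E\prod_{i\in S}1_{E_i}1_G(z_{t_i})1_G(z_{t_i+q})=\langle1,T1\rangle$, where $T$ is the product of these operators with powers of $P$ between them. Averaging over the pairs gives

$$\mathrm E\prod_{i\in S}2W_i1_{E_i}\le(2\sqrt{p_0}+16s_1)^{|S|}\le(2e)^{-K}.$$

A union bound over at most $2^K$ sets $S$ proves (8). ■

To use Theorem 5, we need only a first moment bound on one block. For real $n>0$, put

$$\psi(n,\varepsilon,\sigma):=\inf_{q\ge1}\Big\{\varepsilon\omega(q)+\Big(\frac1n\sum_{k=0}^{q-1}\min\{\sigma^2,\varepsilon^2\omega(k)\}\Big)^{1/2}\Big\}.$$

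This is nondecreasing in $\varepsilon$ and $\sigma$, and decreases to zero as $n\to\infty$. For $\lambda\ge1$, multiplying $\varepsilon$ or $\sigma$ by $\lambda$, or dividing $n$ by $\lambda$, increases $\psi$ by a factor of at most $\lambda$.

**Lemma 3:** If $|F|\le\varepsilon$ and $\|F\|_{L^2(\rho)}\le\sigma$, then

$$\mathrm E\Big|\frac1n\sum_{t=1}^nF(z_t)-\Pi F\Big|\le8\psi(n,\varepsilon,\sigma). \tag{9}$$

*Proof:* We use a standard conditioning decomposition (see [21]). Fix $q$ and write $F(z_t)-\Pi F=U_t+V_t$, where $U_t=\mathrm E(F(z_t)-\Pi F\mid\mathscr F_{-\infty}^{t-q})$. Applying (7) to $\operatorname{sign}U_t$ and $F(z_t)$ gives $\mathrm E|U_t|\le4\varepsilon\omega(q)$.

We have $|V_t|\le2\varepsilon$, $\mathrm EV_t^2\le\sigma^2$, and $\mathrm EV_0V_k=0$ for $k\ge q$. For $0\le k<q$,

$$|\mathrm EV_0V_k|\le|\mathrm{Cov}(V_0,F(z_k))|+2\varepsilon\,\mathrm E|U_k|\le16\varepsilon^2\omega(k).$$

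Thus $\mathrm E(\sum_{t=1}^nV_t)^2\le32n\sum_{k<q}\min\{\sigma^2,\varepsilon^2\omega(k)\}$, and (9) follows. ■

*Proof:* [Proof of Theorem 2(a)] We estimate all differences of risks, turn the estimates into confidence sets, and intersect these sets.

For $j\ge1$, let $\Theta_j\subset\Theta$ be a smallest $2^{-j}$-net in $C(X)$, with a nearest point map $\pi_j$. Put $H_j=4\ln|\Theta_j|+j$, $H_0=0$ and $J=\lceil\log_2(10/\eta_*)\rceil$. Let $c_1\le\min\{c_0,1/5\}$ be an absolute constant to be fixed in Step (2). Define $N_0(\eta_*)$ as the least $m$ with

$$m\ge24\tau(c_0)H_J,\qquad\sum_{j=1}^J\psi(m/H_j,2^{-j},\eta_*)\le c_1\eta_*^2. \tag{10}$$

These inequalities persist for larger $m$. With $J$ unchanged, they also hold with any $\eta\ge\eta_*$ in place of $\eta_*$.

Fix $\eta\in[\eta_*,1]$ and put

$$L=L(\eta):=\frac{c_1^2m\eta^2}{\tau(c_1\eta^2)}.$$

Assume until Step (4) that $L\ge1$. We have $m\ge24\tau(c_0)L$, and the choice $q=\tau(c_1\eta^2)$ gives

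$$\psi(m/L,1,\eta)\le2c_1\eta^2. \tag{11}$$

**Step (1):** For $f,g\in\Theta_J$, let $h=f-g$ and $F=h\cdot(f+g-2y)$, so that $\Pi F=\mathcal E(f)-\mathcal E(g)$. For $1\le j<J$, define

$$h_j=\operatorname{sign}(\pi_jf-\pi_jg)\,\big(|\pi_jf-\pi_jg|-2^{1-j}\big)_+,\qquad F_j=h_j\cdot(\pi_jf+\pi_jg-2y).$$

Put $F_0=0$ and $F_J=F$. The shrinkage ensures that $|h_j|\le|h|$ and $|h_j-h|\le4\cdot2^{-j}$ pointwise. Hence $|F_j|\le3|h|\le3$ and $|F_j-F|\le14\cdot2^{-j}$ for $0\le j\le J$.

Let $j_0$ be the largest $j\le J$ with $H_j\le L$. Set $D_{j_0}=F_{j_0}$, and $D_j=F_j-F_{j-1}$ for $j>j_0$. Then $F=\sum_{j=j_0}^JD_j$ and

$$|D_j|\le6|h|,\qquad|D_{j_0}|\le3,\qquad|D_j|\le42\cdot2^{-j}\quad(j>j_0). \tag{12}$$

For $j\ge1$, at most $|\Theta_j|^4$ different functions $D_j$ arise as $f$ and $g$ vary. If $j_0=0$, then $D_0=0$ and this level is omitted.

**Step (2):** At level $j$, use $K_j=\lceil H_j+L\rceil$ blocks. Their length $n_j$ satisfies

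$$n_j\ge\frac{m}{12\max\{H_j,L\}}\ge2\tau(c_0).$$

Let $\widehat D_j$ be the lower median of the block averages of $D_j$, and let $Q(f,g)=\sum_j\widehat D_j$.

By Lemma 3, each block average is within $8p_0^{-1}\psi(n_j,\|D_j\|_\infty,\|D_j\|_{L^2(\rho)})$ of $\Pi D_j$, except with probability at most $p_0$. If the median violates this bound, so do at least half of the block averages. By Theorem 5, the probability that $\Omega$ occurs and some median violates its bound is at most

$$\sum_{j\ge1}|\Theta_j|^4e^{-H_j-L}\le e^{-L}. \tag{13}$$

Suppose that no median violates its bound. By (12) and the scaling of $\psi$, the error of $Q(f,g)$ is at most an absolute multiple of

$$\psi(m/L,1,\|h\|)+\sum_{j=1}^J\psi(m/H_j,2^{-j},\|h\|).$$

By (10) and (11), this is at most $3c_1\eta\max\{\eta,\|h\|\}$. We fix $c_1$ small enough that, for all $f,g\in\Theta_J$,

$$|Q(f,g)-\mathcal E(f)+\mathcal E(g)|\le\frac{\eta}{100}\max\{\eta,\|f-g\|\}. \tag{14}$$

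**Step (3):** Define the set

$$\mathscr C(\eta):=\{f\in\Theta_J:Q(f,g)\le\eta^2/10\text{ for all }g\in\Theta_J\},$$

which is computed from the data. Let $f^*=\pi_Jf_\rho$ and $d(g)=\|g-f_\rho\|$, so that $d(f^*)\le\eta/10$. If (14) holds, then (1) gives, for every $g\in\Theta_J$,

$$Q(f^*,g)\le\frac{\eta^2}{50}+\frac{\eta\,d(g)}{100}-d(g)^2,\qquad Q(g,f^*)\ge d(g)^2-\frac{\eta\,d(g)}{100}-\frac{\eta^2}{50}.$$

The first inequality shows that $f^*\in\mathscr C(\eta)$. The second shows that every $g\in\mathscr C(\eta)$ has $d(g)<\eta/2$.

**Step (4):** Consider the indices $i\ge0$ for which $\eta_i:=2^i\eta_*\le1$ and $L(\eta_i)\ge1$. Choose the least of them for which $\bigcap_{i'\ge i}\mathscr C(\eta_{i'})$ is nonempty, and let $f_{\mathbf z}$ be the first element of that intersection in a fixed ordering. If there is no such index, take a fixed element of $\Theta_J$.

If (14) holds at every $\eta_{i'}$ with $i'\ge i$, then all the corresponding sets contain $f^*$. Consequently $f_{\mathbf z}\in\mathscr C(\eta_i)$. The event $\Omega$ is the same for all indices, and $L(2\eta)\ge4L(\eta)$. So (13) yields

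$$\mathrm{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta_i\}\le\delta+3e^{-L(\eta_i)}.$$

This bound is trivially true when $L(\eta_i)<1$. For general $\eta$, take $i$ with $\eta_i\le\eta<2\eta_i$. ■

All the lower bounds use one construction, which we call a *burst chain*. Fix $f\in\Theta$, a site $\xi\in X$, a background law $\nu$ on $X$, a length $\ell\ge1$ and $\lambda\in(0,1)$. Choose distinct numbers $b_0,\dots,b_{\ell-1}\in(3/4,1]$.

Each time $s\in\mathbb Z$ is independently a *trigger* with probability $\lambda$, and carries an independent sign $\zeta_s$. If $(t-\ell,t]$ contains a trigger and $s$ is the latest one, put $z_t=(\xi,\zeta_sb_{t-s})$. Otherwise draw $x_t$ afresh from $\nu$ and put $y_t=f(x_t)$.

Let $\bar b$ be the mean of $b_{t-s}$ given that a burst is running at time $t$, and give the signs mean $f(\xi)/\bar b$. Then $f_\rho=f$, and each sign has probability at least $1/6$.

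**Lemma 4:** The burst chain is a stationary Markov chain. It has $\alpha(k)=0$ for $k\ge\ell$, and $\alpha(k)\le\mu:=1-(1-\lambda)^\ell$ for all $k\ge1$.

*Proof:* The value $y_t$ reveals whether a burst is running and, if so, its age and sign. This gives the Markov property. Each $z_t$ is a function of the independent variables attached to $(t-\ell,t]$, which gives stationarity and the first bound.

The conditional probability of a future event, given $\mathscr F_{-\infty}^0$, takes a single value whenever no burst is running at time $0$. It is therefore constant outside an event of probability $\mu$, and its covariance with any indicator is at most $\mu$ in absolute value. ■

*Proof:* [Proof of Theorem 2(b)] Suppose that two chains in $\mathcal M$ share $\rho_X$ and have regressors at distance at least $2\eta$. Suppose also that their sample laws agree on a set of samples of probability $p$. On that set, every estimate errs by at least $\eta$ for one of the two chains. Hence $\mathrm{AC}_m(\eta)\ge p/2$.

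Given $\mu\in(0,1)$, we take $\ell=\tau(\mu)$ and define $\lambda$ by $(1-\lambda)^\ell=1-\mu$. By Lemma 4, the burst chains for $f_0$ and $f_1$ then belong to $\mathcal M$.

**Step (1):** Place the bursts at $\xi_1$ and the background at $\xi_0$, with $\mu=4\eta^2/\Delta^2\le1/4$. Then $\|f_0-f_1\|=2\eta$. The two samples coincide if no burst is observed, which has probability $(1-\lambda)^{m+\ell-1}$. Therefore

$$\mathrm{AC}_m(\eta)\ge\tfrac12(1-\mu)^{1+m/\ell}\ge\tfrac14e^{-2\mu m/\tau(\mu)},$$

which implies the first assertion.

**Step (2):** Now place the bursts at $\xi_0$ and the background at $\xi_1$, with $\mu=e^{-u}$ and $u\ge1$. Then $\|f_0-f_1\|\ge\Delta/2\ge2\eta$. The sample laws agree on the event that bursts cover $[1,m]$.

An interval of at most $\lceil\ell/2\rceil$ times is covered as soon as one of at least $\ell/2$ specified times is a trigger. This has probability at least $1-\sqrt{1-\mu}\ge\mu/2$. Covering events are increasing in the triggers, so they are positively correlated by Harris's inequality. Thus

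$$\mathrm{AC}_m(\eta)\ge\tfrac12\big(e^{-u}/2\big)^{\lceil2m/\tau(e^{-u})\rceil}. \tag{15}$$

Let $L'=\ln(1/(5\delta))$ and $m<B(5\delta)/8$. Choose $u\in[1,L']$ with $m\le L'\tau(e^{-u})/(8u)$, and put $k=\max\{1,\lfloor L'/(2u)\rfloor\}$. Since $k\ge L'/(4u)$, the exponent in (15) is at most $k$. Whether $k=1$ or $2uk\le L'$, we have $(e^{-u}/2)^k\ge e^{-L'}/2$. So $\mathrm{AC}_m(\eta)\ge5\delta/4$. ■

*Proof:* [Proof of Theorem 3] For this mixing rate, $\tau(e^{-u})\asymp u^{1/\beta}$ for $u\ge1$. Hence $B(\delta)\asymp(\ln(1/\delta))^{\max\{1,1/\beta\}}$.

To bound $N_0(\eta)$, write $j=J-i$ in (10). Then $2^{-j}\le2^i\eta$, and (2) gives $H_j\le C\eta^{-1/r}2^{-i/r}$. Letting $q\to\infty$ in the definition of $\psi$, we find that the sum in (10) is at most

$$\frac{C\eta^{1-1/(2r)}}{\sqrt m}\sum_{i=0}^{J-1}2^{-i/(2r)}\Big(\sum_{k\ge0}\min\{1,4^i\omega(k)\}\Big)^{1/2}. \tag{16}$$

The inner sum is $O((1+i)^{1/\beta})$, so the outer sum is bounded. It follows that $N_0(\eta)\le C\eta^{-2-1/r}$.

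Apply Theorem 2(a) with $\eta_*=Cm^{-r/(2r+1)}$ and $\delta=C\exp(-cm^{\min\{\beta,1\}})$. If this $\delta$ exceeds one, the resulting bound is trivial. Since $\Phi_m(\eta)\le m^{\min\{\beta,1\}}$, we obtain (5). The error never exceeds one and $\Phi_m(\eta_*)$ grows at least like a power of $m$, which gives the bound in expectation.

For (6), choose $u=Cm^\beta$ with $\tau(e^{-u})\ge2m$. Then (15) gives $\mathrm{AC}_m(\eta)\ge e^{-Cm^\beta}/4$. Combine this with the first bound of Theorem 2(b). ■

*Proof:* [Proof of Corollary 1] The terms involving $\delta$ follow, in both directions, from Theorem 2. In the polynomial case we use $\tau(s)\asymp s^{-1/\theta}$ and $B(\delta)\asymp\delta^{-1/\theta}$. The lower bound $\eta^{-2-1/r}$ is the IID bound recalled in Section I-B, since IID processes belong to $\mathcal M$.

It remains to bound $N_0$ in the polynomial case. The inner sum in (16) is now $O(4^{i/\theta})$. If $\theta>2r$, the outer sum is bounded and $N_0(\eta)\le C\eta^{-2-1/r}$. If $\theta<2r$, the outer sum is $O(\eta^{1/(2r)-1/\theta})$. Then $N_0(\eta)\le C\eta^{-2-2/\theta}$, which is absorbed in the second term. ■

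*Proof:* [Proof of Theorem 4] Put $p=4\eta^2/\Delta^2\le1/25$, and let $\nu$ give mass $p$ to $\xi_1$ and $1-p$ to $\xi_0$. If no $g\in\mathscr H$ has $\|g-f_1\|_{L^2(\nu)}<\eta$, the estimator fails surely on IID data with input law $\nu$ and regressor $f_1$. We may therefore fix such a $g$.

Take the burst chain with regressor $f_0$, site $\xi_1$, background $\nu$ and

$$\ell=\lceil8pm\rceil,\qquad\lambda=\min\{\omega(\ell)/\ell,\ 1/(2m)\}.$$

It belongs to $\mathcal M$ by Lemma 4, because $\mu\le\ell\lambda\le\omega(\ell)$. Since $pm\ge4$, we have $\ell\le9pm\le m/2$.

Consider the event on which both of the following hold:

- The interval $(1-\ell,m]$ contains exactly one trigger, which lies in $[1,m-\ell+1]$ and has sign $+1$.
- At most $2pm$ of the observed background inputs equal $\xi_1$.

Its probability is at least

$$\frac m2\,\lambda(1-\lambda)^{2m}\cdot\frac16\cdot\frac12\ge\frac{m\lambda}{96}\ge c\min\{1,\omega(\ell)/\eta^2\}.$$

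On this event, a fraction $w\ge p$ of the sample lies at $\xi_1$. At least four fifths of the outputs there exceed $3/4$, and the others are at least $-1/2$. Their mean $\bar y$ therefore satisfies $\bar y\ge1/2\ge f_1(\xi_1)$.

Write $\|h\|_w^2=(1-w)h(\xi_0)^2+wh(\xi_1)^2$, and note that $\|h\|_w^2\le(w/p)\|h\|_{L^2(\nu)}^2$. Up to an additive constant, the empirical risk of $f$ is $\|f-\bar f\|_w^2$, where $\bar f(\xi_0)=f_1(\xi_0)$ and $\bar f(\xi_1)=\bar y$. Minimality of $f_{\mathbf z}$ gives

$$\sqrt w\,|\bar y-f_{\mathbf z}(\xi_1)|\le\|g-\bar f\|_w\le\sqrt w\,\big(\bar y-f_1(\xi_1)\big)+\eta\sqrt{w/p}.$$

Since $\eta/\sqrt p=\Delta/2$, it follows that $f_{\mathbf z}(\xi_1)\ge f_0(\xi_1)+\Delta/2$. Finally, $\rho_X(\{\xi_1\})\ge p$, so $\|f_{\mathbf z}-f_0\|\ge\sqrt p\,\Delta/2=\eta$. ■
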